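# A Short Regret Analysis for Corporate Social Responsibility Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ron, Ben-Porat and Shalit study bandits in which every arm is owed a quota of pulls that depends on the unknown means, and every missing pull has a fixed price. Their main theorem bounds the regret of an adaptive algorithm by $O(K^{5/3}L^{2/3}T^{2/3}\log^{1/3}T)$. We derive this bound from one short deterministic lemma, with the original parameters and without characterizing the optimal algorithm. One correction is necessary: the algorithm as printed can have linear regret, and we add the check that it lacks. The same lemma proves their explore-then-commit theorem for the unchanged algorithm. We also give a short proof of their lower bound.

## 1 Introduction

Learning systems decide who sees a job posting and who is offered a loan. A system that only maximizes reward may leave some groups with almost none of these opportunities.

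Take an employer that promises each group a share of its advertisements, and funds outreach whenever it falls short. Ron et al. [6] model this form of Corporate Social Responsibility as a multi-armed bandit in which the promised shares depend on the unknown mean rewards. The learner must find out both what it owes each arm and whether pulling is cheaper than paying. They show that the best possible regret is $\tilde\Theta(T^{2/3})$. In this paper, we give a simpler route to their bounds.

### 1.1 Our Contribution

Our main contribution is a short proof of Theorem 2 of [6]. The original argument identifies the optimal algorithm by repeatedly exchanging pulls. It then compares the learner with that algorithm in several cases, and a separate case analysis handles explore-then-commit.

We compare the learner with the allocation that *makes the learner's own pull-or-pay decisions but uses the true quotas*. This separates the cost of wrong decisions from the cost of wrong quotas, and each is immediate to bound. The resulting Lemma 1 replaces the exchange argument and both case analyses. It also covers runs that reach the horizon with quotas still unfilled. The only outside tool in the upper bounds is Hoeffding's inequality.

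**Theorem 2 of [6] is false for the pseudocode exactly as printed** (Proposition 1). We prove it after adding one check to the third phase, keeping the bound, the parameters, both exploration phases and the black box. We prove Theorems 1 and 3 of [6] with no such change. Our theorem numbers match theirs.

### 1.2 Related Work

The only earlier proofs of these theorems that we know are those of Ron et al. [6]. The model, both algorithms and the form of the hard instances are theirs. We refer throughout to their full preprint, which we have not compared with the proceedings text.

Patil et al. [5] treat known quotas as hard constraints. Closest to our technique are Fang et al. [3], who penalize shortfalls from known quotas. They rewrite the utility as a sum of per-arm costs and minimize each term separately, and we borrow this idea in Subsection 2.1. Their regret bounds do not cover quotas that must be learned.

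The clean event and the reward table are standard devices; see Slivkins [7]. The lower bound uses Assouad's averaging method and Pinsker's inequality; see Tsybakov [8].

## 2 Model

There are $K\ge2$ Bernoulli arms with unknown means $\mu\in[0,1]^K$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The learner knows the horizon $T\ge\max\{K,3\}$, a transfer cost $\lambda\ge0$, and a fairness function $f:[0,1]^K\to[0,1]^K$. For some $L>0$ and all $\nu,\nu'$,
$$\sum_i f(\nu)_i\le1,\qquad \|f(\nu)-f(\nu')\|_1\le L\|\nu-\nu'\|_1 .$$
The *quota* of arm $i$ is $q_i=Tf(\mu)_i$, so $\sum_iq_i\le T$. (Rounding the quotas down changes the regret by at most $\lambda K$.) An algorithm that collects rewards $r_1,\dots,r_T$ and pulls arm $i$ a total of $N_i$ times has utility
$$\mathcal U=\sum_t r_t-\lambda\sum_i(q_i-N_i)^+ ,$$
where $z^+=\max\{z,0\}$. Its regret is $\mathcal R=\mathbb E\,\mathcal U(OPT)-\mathbb E\,\mathcal U$, where $OPT$ maximizes expected utility knowing $\mu$. Logarithms are natural. Complete proofs are in Appendix A.

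### 2.1 Excess Cost

For $x\in[0,\infty)^K$, define
$$G(x)=\sum_i g_i(x_i),\qquad g_i(z)=\Delta_iz+\lambda(q_i-z)^+-\min\{\Delta_i,\lambda\}\,q_i .$$
Each $g_i$ is nonnegative, because $z+(q_i-z)^+\ge q_i$. The expected total reward is $T\max_j\mu_j-\mathbb E\sum_i\Delta_iN_i$, so $\mathbb E\,\mathcal U+\mathbb E\,G(N)$ is the same for all algorithms. Hence
$$\mathcal R=\mathbb E\,G(N)-\mathbb E\,G(N^{OPT})\le\mathbb E\,G(N).\tag{1}$$
The definition also gives $G(x)\le(1+\lambda)T$ whenever $\sum_ix_i\le T$. Comparing term by term, for all $x$ and $y$,
$$G(y)\le G(x)+\sum_i\Delta_i(y_i-x_i)^++\lambda\sum_i(x_i-y_i)^+.\tag{2}$$

### 2.2 About the Parameters

The proofs in [6] absorb $\lambda$ into the $O(\cdot)$ notation and implicitly take $KL=\Omega(1)$. Some condition on $L$ is needed, since their bounds vanish as $L\to0$, while even $f\equiv0$ forces positive regret. Our bounds display $\lambda$, and our Theorem 2 holds for every $L>0$.

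## 3 No-Regret Algorithms

Both algorithms of [6] are built from two operations. A *sweep* pulls every arm once. To *top up* an arm to $z$ is to pull it until its total count is at least $z$, with $z$ rounded up or down. All operations stop when the horizon is reached.

**Lemma 1.** *Let $b\ge0$ and $S\subseteq[K]$ satisfy $\Delta_i\le\lambda+b$ for $i\in S$ and $\Delta_i\ge\lambda-b$ for $i\notin S$. Perform $n\le T/K$ sweeps, and then top up each $i\in S$ to some $\hat q_i\ge0$. The resulting pull counts $M$ satisfy*
$$G(M)\le bT+(1+\lambda)D,\qquad\text{where } D=K(n+1)+\sum_{i\in S}|\hat q_i-q_i| .$$

*Proof sketch.* Serving exactly the true quotas of $S$ has excess cost at most $bT$. Relative to that allocation, $M$ has at most $D$ surplus pulls and at most $D$ missing ones. □

After $n\ge1$ sweeps, let $\hat\mu$ be the vector of empirical means, and set
$$\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i,\qquad \hat q_i=Tf(\hat\mu)_i,\qquad c_n=\sqrt{2\log T/n}.$$

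> **Algorithm 1: Fairness-Aware-ETC [6].** Input: $n$.
>
> 1. Perform $n$ sweeps.
> 2. Top up every arm with $\hat\Delta_i<\lambda$ to $\hat q_i$.
> 3. Spend the remaining rounds on an arm with $\hat\Delta_i=0$.

**Theorem 1.** *Let $KL\ge1$ and $h=(LT)^{2/3}\log^{1/3}T$. With $n=\lceil8h\rceil$, Algorithm 1 has regret at most $14(1+\lambda)Kh$.*

*Proof sketch.* Apply Lemma 1 with $b=2c_n$. □

### 3.1 The Black-Box Algorithm

The second algorithm decides from the data when to stop exploring. After $n\ge1$ sweeps, let
$$[LCB_i,UCB_i]=[\hat\Delta_i-2c_n,\hat\Delta_i+2c_n]\cap[0,1],\qquad C=\{\nu\in[0,1]^K:\|\nu-\hat\mu\|_\infty\le c_n\}.$$
Before the first sweep, the intervals are $[0,1]$, the box $C$ is $[0,1]^K$, and $\hat\mu$ is any point of $C$. Write $w_i=\max_{\nu\in C}f(\nu)_i-\min_{\nu\in C}f(\nu)_i$.

> **Algorithm 2: Self-regulated Utility Maximization [6], with our check in bold.** Input: $\alpha$, $\beta$ and a bandit algorithm $ALG$.
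>
> 1. While some arm has $UCB_i>\lambda+\beta$ and $LCB_i<\lambda-\beta$, sweep. **Then mark the arms with $UCB_i\le\lambda+\beta$.**
> 2. While some arm has $LCB_i<\lambda$ and $w_i>\alpha$, sweep.
> 3. Top up every **marked** arm with $LCB_i<\lambda$ to $\hat q_i$.
> 4. Run $ALG$ until the horizon.

If $\lambda\ge1-\beta$, every arm is marked and the check has no effect. Let $\mathcal R_{ALG}$ bound the classical expected regret of $ALG$ on $\mu$ over any run of at most $T$ rounds.

**Theorem 2.** *Let $\alpha=(KL)^{2/3}T^{-1/3}\log^{1/3}T$ and $\beta=T^{-1/3}\log^{1/3}T$. On every instance, Algorithm 2 satisfies*
$$\mathcal R\le13(1+\lambda)KT\max\{\alpha,\beta\}+\mathcal R_{ALG}.$$
*For $KL\ge1$, the first term equals $13(1+\lambda)K^{5/3}L^{2/3}T^{2/3}\log^{1/3}T$.*

Ron et al. assume that $\mathcal R_{ALG}$ is at most of this order, as it is for UCB1 [1], so this is their bound.

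*Proof sketch.* The first two phases take $O(T\max\{\alpha,\beta\})$ sweeps. Their exit conditions supply the hypothesis of Lemma 1 with $b=\beta$, and bound each relevant quota error by $\alpha T$. □

Without the check, an arm whose $LCB_i$ lands in $[\lambda-\beta,\lambda)$ can be topped up even if its gap is far above $\lambda$. Case 2(b) in Appendix A.4 of [6] asserts that $\Delta_i\le\lambda+\beta$ for such an arm, which does not follow. No other argument can close this gap.

**Proposition 1.** *There are fixed $\mu$ and $f$, with $K=2$, $L=1$ and $\lambda=1/2$, on which Algorithm 2 without the check has regret at least $T/4-2$ for infinitely many $T$. This holds for every $ALG$, with $\alpha$ and $\beta$ as in Theorem 2.*

## 4 Lower Bound

Since $G$ is a sum of nonnegative terms, we can also bound it from below one arm at a time.

**Theorem 3.** *Fix $K$, $T$ and $L$, and let $m=\lfloor\min\{T/K,(LT)^{2/3}/2\}\rfloor$. Every algorithm has regret at least $(K-1)m/16$ on some instance with $\lambda=1$.*

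*Proof sketch.* Give each suboptimal arm a quota of $0$ or $m$, according to a shift in its mean that $m$ samples cannot reliably detect. □

For fixed $K$ and $L$, this is the $\Omega(T^{2/3})$ bound of [6]. More generally, it is $\Omega(\min\{T,K(LT)^{2/3}\})$ whenever $LT\ge3$.

## 5 Discussion

Lemma 1 does not depend on how exploration is stopped. To analyze another stopping rule, one only needs to bound the number of sweeps, the decision tolerance $b$ and the total quota error. For $\lambda=1$, $KL\ge1$ and $LT\ge3$, Theorems 1 and 3 determine the minimax regret in $K$, $L$ and $T$ up to a factor of order $\log^{1/3}T$. We have not tried to remove that factor.

## Broader Impact

Implementations of Algorithm 2 should include the added check if they rely on its regret guarantee. That guarantee concerns the decision-maker's utility. Whether the affected groups benefit depends on how $f$ and $\lambda$ are chosen.

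## A Omitted Proofs

### A.1 Sweeping and Topping Up

*Proof of Lemma 1.* Let $x_i=q_i$ for $i\in S$ and $x_i=0$ otherwise. Since $g_i(q_i)=(\Delta_i-\lambda)^+q_i$ and $g_i(0)=(\lambda-\Delta_i)^+q_i$, we have $G(x)\le b\sum_iq_i\le bT$.

The surplus $\sum_i(M_i-x_i)^+$ is at most $D$, because $M_i=n$ off $S$ and $M_i\le n+1+\hat q_i$ on $S$.

The shortfall $\sum_i(x_i-M_i)^+$ is also at most $D$. If the top-up finishes, this follows from $M_i\ge\hat q_i-1$ on $S$. Otherwise $\sum_iM_i=T\ge\sum_ix_i$, so the shortfall is at most the surplus. Now apply (2) with $y=M$, using $\Delta_i\le1$. □

### A.2 Regret of the Black-Box Algorithm

Draw a table of $T$ rewards per arm in advance, and let the $s$-th pull of an arm return its $s$-th entry. Call the table *clean* if, for all $i$ and $1\le n\le T$, the average of the first $n$ entries of arm $i$ is within $c_n$ of $\mu_i$.

By Hoeffding's inequality [4], each of these $KT$ conditions fails with probability at most $2e^{-2nc_n^2}=2T^{-4}$. Since $G\le(1+\lambda)T$, tables that are not clean contribute at most $1+\lambda$ to the expectation of $G$. On a clean table, after any number of sweeps, $\mu\in C$ and hence $LCB_i\le\Delta_i\le UCB_i$ for all $i$.

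*Proof of Theorem 2.* Let $\gamma=\max\{\alpha,\beta\}$, and note that $T\gamma\ge1$.

After $n\ge1$ sweeps, $UCB_i-LCB_i\le4c_n$ and $w_i\le2KLc_n$. A further sweep therefore requires $4c_n>2\beta$ or $2KLc_n>\alpha$, that is, $n<8T\beta$ or $n<8T\alpha$. So the total number of sweeps is $n\le9T\gamma$. We may assume $9KT\gamma<T$, since otherwise $G\le(1+\lambda)T$ already gives the theorem. Phases 1 and 2 then end before the horizon.

Suppose the table is clean, and let $S$ be the set of arms selected in Phase 3.

- If $i\in S$, then $i$ is marked, so $\Delta_i\le\lambda+\beta$. Also $w_i\le\alpha$, since Phase 2 ended with $LCB_i<\lambda$. As $\mu,\hat\mu\in C$, this gives $|\hat q_i-q_i|\le\alpha T$.
- If $i\notin S$, then either Phase 2 ended with $LCB_i\ge\lambda$, or $i$ is unmarked and so Phase 1 ended with $LCB_i\ge\lambda-\beta$. Either way, $\Delta_i\ge\lambda-\beta$.

By Lemma 1, the counts $M$ after Phase 3 satisfy
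$$G(M)\le\beta T+(1+\lambda)K(n+1+\alpha T)\le12(1+\lambda)KT\gamma .$$
Including the other tables, $\mathbb E\,G(M)\le13(1+\lambda)KT\gamma$.

Phase 4 only adds pulls, so (2) gives $G(N)\le G(M)+\sum_i\Delta_i(N_i-M_i)$. Given the first three phases, $ALG$ sees fresh rewards, so the last sum has expectation at most $\mathcal R_{ALG}$. The theorem follows from (1). □

### A.3 Regret of Explore-Then-Commit

*Proof of Theorem 1.* We have $h\ge1$, $n+1\le10h$ and $2c_nT\le h/L\le Kh$. If $Kn>T$, the bound $G\le(1+\lambda)T$ suffices.

Otherwise, on a clean table, Lemma 1 applies to $S=\{i:\hat\Delta_i<\lambda\}$ with $b=2c_n$ and
$$D\le K(n+1)+TLKc_n\le11Kh .$$
The final arm has gap at most $2c_n$, so by (2) the last step adds at most $2c_nT$. Including the other tables, (1) gives
$$\mathcal R\le2Kh+11(1+\lambda)Kh+(1+\lambda)\le14(1+\lambda)Kh.\qquad\square$$

### A.4 Necessity of a Correction

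*Proof of Proposition 1.* Take $\mu=(1,0)$ and $f(\nu)=(\min\{\nu_1,1/2\},\,1/2)$. For a large integer $k$, let $T=\lfloor e^{k/32}\rfloor+1$. Then $k<32\log T\le k+32/(T-1)$, and so
$$\frac12<2c_k=\frac12\sqrt{\frac{32\log T}{k}}\le\frac12+\frac8{k(T-1)}\le\frac12+\beta<1 .$$

The rewards are deterministic. After $n$ sweeps, the two gap intervals are $[0,\min\{1,2c_n\}]$ and $[(1-2c_n)^+,1]$. Phase 1 thus stops at the first $n$ with $2c_n\le1/2+\beta$. This $n$ is at most $k$, so $2c_n>1/2$ and $LCB_2<\lambda$.

Since $c_n<1/2$, the function $f$ is constant on $C$, and Phase 2 is skipped. Without the check, Phase 3 tops up both arms to $T/2$. Allowing for rounding and the last round, $N_2\ge T/2-2$, so the utility is at most $T/2+2$. Always pulling arm 1 earns $3T/4$. □

### A.5 Lower Bound

*Proof of Theorem 3.* Assume $m\ge1$, and let $\epsilon=m/(LT)$. Then $m\epsilon^2\le1/8$, and in particular $\epsilon<1/2$. Define
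$$f(\nu)_i=L\min\{(\nu_i-1/2)^+,\epsilon\}.$$
This function is $L$-Lipschitz, and its entries sum to at most $Km/T\le1$.

Set $\mu_1=1$. Independently make each other arm *low* ($\mu_i=1/2$, $q_i=0$) or *high* ($\mu_i=1/2+\epsilon$, $q_i=m$), with equal probability. Since $\lambda=1$, meeting every quota and giving the remaining rounds to arm 1 achieves $G=0$. So (1) gives $\mathcal R=\sum_i\mathbb E\,g_i(N_i)$ on each instance.

Fix $i\ge2$ and the other means, and let $A=\{N_i\ge m/2\}$. If $i$ is low, then $g_i(N_i)=N_i/2\ge m/4$ on $A$. If $i$ is high, then $g_i(N_i)=(1/2+\epsilon)(m-N_i)\ge m/4$ on $A^c$.

The event $A$ is determined by the first $m$ table entries of arm $i$, the entries of the other arms, and the algorithm's random bits. The Kullback–Leibler divergence between the high and low laws of these data is
$$m\,\mathrm{KL}\big(\mathrm{Ber}(1/2+\epsilon)\,\|\,\mathrm{Ber}(1/2)\big)\le4m\epsilon^2\le1/2,$$
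using $\log u\le u-1$. Pinsker's inequality [2, 8] states that $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$. Hence $\mathbb P_{\rm low}(A)+\mathbb P_{\rm high}(A^c)\ge1/2$.

Averaged over the instances, $\mathbb E\,g_i(N_i)$ is therefore at least $\frac12\cdot\frac m4\cdot\frac12=\frac m{16}$. Summing over $i\ge2$ and using $g_1\ge0$, the average regret is at least $(K-1)m/16$, so some instance has at least this regret. □
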